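# Peeling metric spaces by deletion alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peel of a finite metric space of strict negative type is the probability distribution that maximizes mean distance. A fast heuristic for it solves a linear system, deletes the points of nonpositive weight, and repeats. We study the worst factor by which this heuristic can miss the maximum. For general metrics of strict negative type, the factor is bounded on five points and unbounded on six. For $n$ Euclidean points in unrestricted dimension it is $2^{\Theta(n)}$, even if only one point of most negative weight is deleted at a time. Our Euclidean examples are nearly ultrametric, and their peels omit only $O(1)$ points, while the heuristic keeps only $O(1)$ points. For the original heuristic, the worst factor is still at least a power of $n$ in a sufficiently large fixed dimension.

## 1 Introduction

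Maximizing mean distance is a standard way to select diverse or outlying data [8, 11]. Huntsman [5] calls the maximizer a *peel* and approximates it by repeatedly solving a linear system and discarding points of nonpositive weight. Appendix G of [5] shows that this heuristic is slightly suboptimal on eight Euclidean points and arbitrarily bad on four points that violate the triangle inequality. It also proves exactness for three-point metrics, a factor of two when a diametral pair survives, and several bounds that depend on the instance. The accompanying discussion credits the triangle inequality with preventing unbounded failure, and the errors reported on metric data in [5, 6] are small.

This paper asks how much protection a metric actually provides in the worst case. The triangle inequality alone gives a uniform bound only up to five points. An embedding in $L^1$ limits the loss on $n$ points to a factor $2^{n-2}$. Our main result is that exponential loss really occurs for Euclidean and spherical data of growing dimension. We then obtain unbounded loss in one fixed Euclidean space. The instance-dependent inequalities and the certified exact algorithm of [5] are unaffected, but no constant-factor guarantee can be added for the heuristic. The proofs are in the appendices.

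## 2 Weightings, peels, and deletion

Let $X$ be a set of $n\ge2$ points with a metric $d$, which we identify with its matrix. We assume that $d$ has *strict negative type*: $v^Tdv<0$ whenever $v\ne0$ and $1^Tv=0$. Finite Euclidean sets have this property [4].

The *quadratic entropy* $q(p):=p^Tdp$ is then strictly concave on vectors with sum one. Its maximizer $p_*$ over probability vectors is the *peel*, a name also used for the support of $p_*$. Write $c_*:=q(p_*)$. A probability vector $p$ is the peel iff $dp$ attains its maximum at every point of the support of $p$ [5, §G].

For nonempty $A\subseteq X$, let $p^A$ maximize $q$ over all *real* vectors with sum one and support in $A$. We call $p^A$ the *weighting* of $A$; it is the microscopic weighting of [12]. It is the only such vector for which $dp^A$ is constant on $A$, and the constant is $c_A:=q(p^A)$. Put
$$f_A(x):=(dp^A)_x-c_A .$$
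Clearly $c_A\le c_B$ for $A\subseteq B$. Testing $q$ on a diametral pair gives the lower bounds in
$$\tfrac12\operatorname{diam}A\le c_A,\qquad \tfrac12\operatorname{diam}X\le c_*\le\min\{c_X,\operatorname{diam}X\},\tag{1}$$
and the upper bound is immediate. If $|A|\ge2$, then $p^A$ has at least two positive entries, since a sole positive entry at $a$ would give $c_A=(dp^A)_a\le0$.

> **Algorithm 1.** Peeling by deletion, using one of two rules throughout.
>
> 1. $J\leftarrow X$.
> 2. While $p^J$ has a negative entry:
>    - *block rule:* $J\leftarrow\{x\in J:p^J_x>0\}$;
>    - *minimum rule:* remove from $J$ one point at which $p^J$ is least.
> 3. Return $p^J$.

The block rule is the heuristic of [5], where it is also called Phase I. Kosachev [7] studies the minimum rule for general strictly convex quadratic programs on a simplex, characterizing when it is exact for every linear term.

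Both rules produce a *deletion run*: a chain $X=J_0\supsetneq\dots\supsetneq J_R$ with $p^{J_t}\le0$ on $J_t\setminus J_{t+1}$ and $p^{J_R}\ge0$. Such a run has $R$ *rounds*, and $|J_R|\ge2$. Its *loss* is $c_*/c_{J_R}\ge1$.

**Example 1.** Fix $r>4$. Let $A=\{a_1,a_2,b_1,b_2,b_3\}$ and $X=A\cup\{x\}$, with distances between distinct points
$$d(a_1,a_2)=4-2/r,\qquad d(a_i,b_j)=3,\qquad d(b_i,b_j)=6,\qquad d(x,\cdot)=r.$$
This is a metric because the nonzero distances in $A$ lie in $[3,6]$.

Let $\bar a,\bar b$ be the uniform distributions on the $a_i$ and on the $b_j$. Set
$$v=\bar b-\bar a,\qquad w=\bar b+rv,\qquad u=e_x-w.$$
The vector $dv$ equals $1+1/r$ at each $a_i$ and $1$ at each $b_j$, so $v^Tdv=-1/r$ and $dw=r+4$ on $A$. Hence $du$ equals $-4$ on $A$ and $-r$ at $x$, so $u^Tdu=4-r$.

The zero-sum vectors form the $d$-orthogonal sum of $\mathbb Rv$, $\mathbb Ru$, the zero-sum vectors on the $a_i$, and those on the $b_j$. The form is negative definite on each summand, so $d$ has strict negative type. Moreover,
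$$p^X=\frac{rw-4e_x}{r-4},$$
since $d$ maps this vector to the constant $r^2/(r-4)$.

Only the $b_j$ have positive weight. The block rule therefore stops after one round at an equilateral triangle with value $4$. By (1), its loss is at least $r/8$.

The space $A$ belongs to a five-point family studied in [9, Theorem 5.4] and [12, Example 2.12], and attachment at constant distance comes from [9, Theorems 3.5–3.6]. Here the parameters are tuned so that the distant point is deleted.

## 3 The doubling theorem

### 3.1 Metrics that embed in $L^1$

Example 1 relies on $c_A$ being much larger than $\operatorname{diam}A$. Cut decompositions limit this effect (cf. [1, 10]).

A finite metric embeds isometrically in $L^1$ iff there are weights $\mu_S\ge0$ on the cuts $\{S,X\setminus S\}$ such that $d_{xy}$ is the total weight of the cuts separating $x$ from $y$ [3]. Fix such weights. The *width* $W(A)$ is the total weight of the cuts that split $A$. The following lemma says that deleting one point can at most halve the width.

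**Lemma 1.** *If $d$ embeds in $L^1$ and $f_A(x)\le0$, then $W(A\cup\{x\})\le2W(A)$.*

**Theorem 1 (doubling theorem).** *If $d$ has strict negative type and embeds in $L^1$, then every deletion run has loss at most $2^{n-2}$. If $X$ is a subset of Euclidean $\mathbb R^m$, then a run with $R$ rounds also has loss at most*
$$\left(\tfrac\pi2\min\{m,\,4\log n\}\right)^{R/2}.$$

In particular, a bounded number of rounds on Euclidean data can lose only a polylogarithmic factor.

### 3.2 General metrics

Every metric on at most four points embeds in $L^1$ [3]. An additional argument handles five points and shows that Example 1 is as small as possible.

**Theorem 2 (six-point threshold).** *On metric spaces of strict negative type with at most five points, every deletion run has loss at most $48$. On such spaces with six points, the loss of the block rule is unbounded.*

The results of this section are proved in §A.

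## 4 The avalanche theorem

The bound $2^{n-2}$ allows a constant factor to be lost over and over. This can happen even when almost every point belongs to the peel.

**Theorem 3 (avalanche theorem).** *For every $\eta>0$ there are an integer $N$ and a number $\gamma>1$ with the following property. For every sufficiently large $n$, there is an $n$-point subset $X$ of Euclidean $\mathbb R^{n-1}$ such that:*

1. *the distances in $X$ are within a factor $1+\eta$ of an ultrametric;*
2. *the peel contains all but $4N$ points of $X$;*
3. *the block rule and the minimum rule, with any resolution of ties, stop at the same set of fewer than $6N$ points, with loss at least $\gamma^n$.*

**Corollary 1.** *For either rule, the worst loss on $n$ Euclidean points in unrestricted dimension is $2^{\Theta(n)}$. The same holds for subsets of strict negative type of spheres of unrestricted dimension, with geodesic distance.*

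### 4.1 The construction

We arrange equilateral clouds of points in levels at slowly increasing scales. Whichever level is currently outermost will have negative weights, and all the others will have positive weights.

Fix a small $\varepsilon>0$, and put $\lambda:=1+\varepsilon$ and $N:=\lceil\varepsilon^{-2}\rceil+1$. There is one *type* $0$ at level $0$, and two types $t+$ and $t-$ at each level $t=1,\dots,L$. Write $\ell(i)$ for the level of type $i$. For $1\le t\le L$, define vectors indexed by types as follows, omitting any entries above level $L$.

| | levels $<t$ | type $t\pm$ | type $(t+1)\pm$ | levels $>t+1$ |
|---|---|---|---|---|
| $\phi_t$ | $1$ | $\mp4$ | $0$ | $0$ |
| $\chi_t$ | $1$ | $2$ | $\mp6$ | $0$ |

For $\Lambda>1$, set
$$H_t:=\tfrac23\phi_t\phi_t^T+\tfrac13\chi_t\chi_t^T,\qquad K[\Lambda]:=11^T+\sum_{t=1}^L(\Lambda^t-\Lambda^{t-1})(11^T-H_t).\tag{2}$$
Write $K:=K[\lambda]$.

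Replace each type $i$ by a cloud $X_i$ of $N_i$ points, where
$$N_{t+}=N,\qquad N_{t-}=4N,\qquad N\le N_0<6N.$$
On $X:=\bigsqcup_iX_i$, define the distance between distinct points $x\in X_i$ and $y\in X_j$ by
$$d_{xy}:=K_{ij}\quad(i\ne j),\qquad d_{xy}:=d_i:=\frac{N_i}{N_i-1}K_{ii}\quad(i=j).\tag{3}$$
Thus $K_{ij}$ is the mean distance between $X_i$ and $X_j$, including when $i=j$. Points inherit the levels of their types, and $Y_s$ denotes the set of points at levels at most $s$.

**Lemma 2 (realization).** *For all sufficiently small $\varepsilon$, uniformly in $L$ and $N_0$, (3) is a Euclidean metric, and*
$$d_{xy}=(1+O(\varepsilon))\lambda^{\max\{\ell(x),\ell(y)\}}\qquad(x\ne y),\tag{4}$$
$$-u^Tdu\ge C^{-1}\varepsilon\sum_x\lambda^{\ell(x)}u_x^2\qquad(1^Tu=0).\tag{5}$$
*Here $C$ and the implied constant are absolute.*

**Lemma 3 (trajectory).** *For such $\varepsilon$, we have $c_{Y_s}=\lambda^s$ for $0\le s\le L$. For $s\ge1$, the weighting of $Y_s$ is positive on $Y_{s-1}$, equals $-1/(4N)$ on $X_{s+}$, and equals $-3/(16N)$ on $X_{s-}$. The peel of $X$ is $X\setminus X_{L-}$, and $c_*>\lambda^{L-1}$.*

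Deleting only $X_{L-}$ would therefore give the exact answer. Deleting $X_{L+}$ as well turns the next level negative, and the process continues down to $X_0$. We prove these lemmas, Theorem 3, and Corollary 1 in §B.

### 4.2 Fixed dimension

Distant levels interact weakly, so they can reuse the same coordinates. This preserves the negative weights of the outermost level but may spoil the positive weights inside. We restore those signs by surrounding each affected point with a tiny triangle, which is deleted in its place.

**Theorem 4 (fixed dimension).** *There are absolute constants $m$ and $a>0$ such that, for every sufficiently large $n$, the block rule has loss at least $n^a$ on some subset of Euclidean $\mathbb R^m$ with at most $n$ points.*

The proof is in §C. We have not optimized constants: our $\gamma$ is close to one and our $m$ is large. These results are therefore consistent with the experiments in [5, 6]. They do not decide whether the loss is bounded in the plane or in $\mathbb R^3$.

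## References

[1] R. Alexander. Two notes on metric geometry. *Proc. Amer. Math. Soc.*, 64:317–320, 1977.

[2] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139:165–170, 1990.

[3] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[4] P. Hjorth, P. Lisoněk, S. Markvorsen, and C. Thomassen. Finite metric spaces of strictly negative type. *Linear Algebra Appl.*, 270:255–273, 1998.

[5] S. Huntsman. Peeling metric spaces of strict negative type. arXiv:2509.19565, revised version including Appendix G.

[6] S. Huntsman. Peel neighborhoods. arXiv:2603.26645, 2026.

[7] A. Kosachev. Minimum-coordinate elimination on a simplex: polynomial first-step safety and coNP-complete correctness. arXiv:2610.33908, 2026.

[8] T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18:88, 2016.

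[9] P. Nickolas and R. Wolf. Distance geometry in quasihypermetric spaces. II. arXiv:0809.0744.

[10] P. Nickolas and R. Wolf. Finite quasihypermetric spaces. *Acta Math. Hungar.*, 124:243–262, 2009.

[11] S. Pavoine, S. Ollier, and D. Pontier. Measuring diversity from dissimilarities with Rao's quadratic entropy: are any dissimilarities suitable? *Theor. Popul. Biol.*, 67:231–239, 2005.

[12] E. Roff and S. Willerton. The microscopic weighting on a metric space. arXiv:2607.05349, 2026.

[13] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

## A Proofs of the upper bounds

Write $p(S):=\sum_{x\in S}p_x$. For a metric with cut weights $\mu_S$ and any $p$ with sum one,
$$q(p)=2\sum_S\mu_S\,p(S)(1-p(S)),\tag{6}$$
where each cut is counted once. Cuts that do not split $A$ contribute nothing when $p=p^A$. Hence
$$W(A)-2c_A=\sum_{S\text{ splits }A}\mu_S\,(1-2p^A(S))^2\ge0.\tag{7}$$
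A closed tour through $A$ crosses each cut splitting $A$ at least twice. Together with (1), this gives
$$\operatorname{diam}A\le W(A)\le\tfrac12|A|\operatorname{diam}A\le|A|\,c_A.\tag{8}$$

### A.1 Proof of Lemma 1

Fix $o\in A$, and represent each cut by the side $S$ that omits $o$. Then
$$f_A(x)=(dp^A)_x-(dp^A)_o=\sum_{S\ni x}\mu_S\,(1-2p^A(S)).$$
The terms with $S\cap A=\varnothing$ sum to $W(A\cup\{x\})-W(A)$. All the remaining cuts split $A$. By Cauchy–Schwarz and (7), their contribution has absolute value at most
$$\sqrt{W(A)\,(W(A)-2c_A)}\le W(A).$$
So $f_A(x)\le0$ implies $W(A\cup\{x\})-W(A)\le W(A)$. ∎

### A.2 Proof of Theorem 1

We first show that any run can be reversed one point at a time.

**Lemma 4.** *For every deletion run, $X$ can be obtained from $J_R$ by a sequence of steps $A\to A\cup\{x\}$ with $f_A(x)\le0$.*

*Proof.* Suppose that $J_{t+1}\subseteq A\subsetneq B:=J_t$. Then $p^B\le0$ on $B\setminus A$, and
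$$\sum_{x\in B\setminus A}p^B_xf_A(x)=(p^B)^Tdp^A-c_A=c_B-c_A\ge0.$$
If $f_A$ were positive throughout $B\setminus A$, then $p^B$ would vanish there. That would give $p^B=p^A$ and hence $f_A=0$ on $B$, a contradiction. So some point of $B\setminus A$ can be added, and we iterate. ∎

Let $k=|J_R|\ge2$. Lemmas 1 and 4, with (1), (7), and (8), give
$$c_*\le\tfrac12W(X)\le2^{n-k-1}W(J_R)\le2^{n-k-1}k\,c_{J_R}\le2^{n-2}c_{J_R}.$$

For the second assertion, apply (6) to $p=p^{J_t}$. A cut that does not split $J_{t+1}$ has a side with $p(S)\le0$, so its contribution is nonpositive. Every other cut contributes at most $\mu_S/2$. Thus
$$c_{J_t}\le\tfrac12W(J_{t+1}).$$

For a standard Gaussian vector $g\in\mathbb R^m$, we have $\|x-y\|=\sqrt{\pi/2}\;\mathbb E|\langle g,x-y\rangle|$. The cuts $\{x:\langle g,x\rangle>u\}$, with Lebesgue measure in $u$, therefore give a cut decomposition with
$$W(A)=\sqrt{\pi/2}\;\mathbb E\max_{a,b\in A}\langle g,a-b\rangle\le\kappa\operatorname{diam}A,\qquad\kappa:=\sqrt{\tfrac\pi2\min\{m,4\log n\}}.$$
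Here we used $\mathbb E\|g\|\le\sqrt m$ and the standard bound $\sigma\sqrt{2\log M}$ on the expected maximum of $M\le n^2$ centered Gaussians of variance at most $\sigma^2$.

By (1), $c_{J_t}\le\kappa c_{J_{t+1}}$. Hence $c_*\le c_X\le\kappa^Rc_{J_R}$. ∎

### A.3 Proof of Theorem 2

Example 1 handles six points, and Theorem 1 handles at most four. Let $n=5$. We may assume $R\ge1$, since otherwise the loss is one.

Let $A\to A\cup\{x\}=X$ be the last step in Lemma 4. The four-point space $A$ embeds in $L^1$. Applying Lemma 1 inside $A$, with $k=|J_R|$, gives
$$\operatorname{diam}A\le W(A)\le2^{4-k}k\,c_{J_R}\le8c_{J_R}.$$

Fix $o\in A$. We bound the other three entries of $p^A$ by a classical determinant argument for weighted least squares (cf. [2]). Let $B$ be the $7\times3$ matrix whose rows indicate the nonempty sets $S\subseteq A\setminus\{o\}$. By (6), those three entries form the unique minimizer $y$ of $\sum_S\mu_S((By)_S-\frac12)^2$. Cramer's rule and Cauchy–Binet give
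$$y_a=\frac12\,\frac{\sum_I\mu_I\det B_I\det B_I^{a}}{\sum_I\mu_I(\det B_I)^2}.$$
Here $I$ ranges over triples of rows, $\mu_I=\prod_{S\in I}\mu_S$, and $B_I^a$ is $B_I$ with column $a$ replaced by ones. A $3\times3$ zero-one determinant is an integer of absolute value at most two. Therefore $|y_a|\le1$.

Now
$$0\ge f_A(x)=d_{xo}-\sum_{a\in A\setminus\{o\}}y_a\,(d_{xo}+d_{oa}-d_{xa}),$$
and each parenthesis lies in $[0,2d_{oa}]$. Thus $d_{xo}\le6\operatorname{diam}A$. Since $o$ was arbitrary, $c_*\le\operatorname{diam}X\le48c_{J_R}$. ∎

## B Proof of the avalanche theorem

All constants in this appendix are absolute, and $C$ may change from line to line.

For a vector $v$ indexed by types, put
$$M_t:=\sum_{\ell(i)<t}v_i,\qquad D_t:=v_{t+}-v_{t-},\qquad D_{L+1}:=0.$$
These quantities determine $v$, because
$$v_0=M_1,\qquad v_{t\pm}=\tfrac12(M_{t+1}-M_t\pm D_t).\tag{9}$$
For $1\le t\le L$, define
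$$F_t:=\phi_t^Tv=M_t-4D_t,\qquad G_t:=\chi_t^Tv=2M_{t+1}-M_t-6D_{t+1},$$
and put $F_{L+1}:=M_{L+1}=1^Tv$. Then
$$M_t=\tfrac12M_{t+1}-G_t+\tfrac32F_{t+1}\qquad(1\le t\le L).\tag{10}$$

Write $\tilde v$ for the vector on $X$ that spreads each $v_i$ evenly over $X_i$. By (3), $d\tilde v$ equals $(Kv)_i$ on $X_i$.

### B.1 Proof of Lemma 2

We show that the entrywise square of $K$ is close to $K[\lambda^2]$, and that the latter is negative definite on zero-sum vectors by a margin that absorbs the error.

*The margin.* Let $1<\Lambda\le4$ and $1^Tv=0$. Give sequences the norm $\|a\|^2=\sum_{t=1}^L\Lambda^ta_t^2$. The shift $(a_t)\mapsto(a_{t+1})$ does not increase this norm when $a_{L+1}=0$. Since $M_{L+1}=F_{L+1}=0$, (10) yields
$$\|M\|\le2\|G\|+3\|F\|.$$
Using $D_t=(M_t-F_t)/4$ and (9), we obtain
$$Q_\Lambda(v):=\sum_i\Lambda^{\ell(i)}v_i^2+\|M\|^2\le C(\|F\|^2+\|G\|^2).$$
By (2), it follows that
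$$-v^TK[\Lambda]v=(1-\Lambda^{-1})\left(\tfrac23\|F\|^2+\tfrac13\|G\|^2\right)\ge C^{-1}(\Lambda-1)Q_\Lambda(v).\tag{11}$$

*The entries.* Let $t=\max\{\ell(i),\ell(j)\}$, and set $H_0=H_{-1}=0$. The entry $(H_u)_{ij}$ is $1$ for $u>t$ and $0$ for $u\le t-2$. Hence
$$K[\Lambda]_{ij}=\Lambda^t\left[1-(1-\Lambda^{-1})(H_t)_{ij}-(\Lambda^{-1}-\Lambda^{-2})(H_{t-1})_{ij}\right].\tag{12}$$
With $h_{ij}:=(H_t+H_{t-1})_{ij}=O(1)$, this gives
$$K_{ij}=\lambda^t(1-\varepsilon h_{ij}+O(\varepsilon^2)),\qquad K[\lambda^2]_{ij}=\lambda^{2t}(1-2\varepsilon h_{ij}+O(\varepsilon^2)).$$
This proves (4). In particular, distances between distinct points are positive for small $\varepsilon$.

*The error.* Let $P_{ij}$ be the mean *squared* distance between $X_i$ and $X_j$. Thus $P_{ij}=K_{ij}^2$ for $i\ne j$, and $P_{ii}=K_{ii}^2N_i/(N_i-1)$. Since $N_i-1\ge\varepsilon^{-2}$, the matrix $E:=P-K[\lambda^2]$ satisfies
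$$|E_{ij}|\le C\varepsilon^2\lambda^{2\max\{\ell(i),\ell(j)\}}.$$
By (12), $E_{ij}=E_{0j}$ whenever $\ell(i)\le\ell(j)-2$. Consequently
$$v^TEv=\sum_{|\ell(i)-\ell(j)|\le1}E_{ij}v_iv_j+2\sum_{\ell(j)\ge2}E_{0j}M_{\ell(j)-1}v_j.$$
Each variable occurs in boundedly many terms, so $|v^TEv|\le C\varepsilon^2Q_{\lambda^2}(v)$. Comparing with (11) at $\Lambda=\lambda^2$ shows that $P$ is negative definite on zero-sum vectors once $\varepsilon$ is below an absolute threshold.

*The points.* Write a zero-sum vector on $X$ as $u=\tilde v+\sum_iz_i$, where $1^Tv=0$ and each $z_i$ is a zero-sum vector supported on $X_i$. Then
$$\sum_{x,y}u_xu_yd_{xy}^2=v^TPv-\sum_id_i^2\|z_i\|_2^2\le0.$$
Schoenberg's criterion [13] says that this inequality, for all zero-sum $u$, is equivalent to an isometric embedding in Euclidean $\mathbb R^{|X|-1}$.

Finally,
$$u^Tdu=v^TKv-\sum_id_i\|z_i\|_2^2,\qquad\sum_{x\in X_i}u_x^2=v_i^2/N_i+\|z_i\|_2^2.$$
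So (4) and (11) at $\Lambda=\lambda$ imply (5). ∎

From now on, we also take $\varepsilon<1/8$ small enough that the factor $1+O(\varepsilon)$ in (4) lies in $[\frac12,2]$.

### B.2 Proof of Lemma 3

The set $Y_0$ is equilateral, so its weighting is uniform and $c_{Y_0}=K_{00}=1$.

Fix $1\le s\le L$ and numbers $M,\alpha,\beta$ with sum one. Define a vector $v$ supported on levels at most $s$ by $M_s=M$, $v_{s+}=\alpha$, $v_{s-}=\beta$, and, if $s\ge2$,
$$M_{s-1}=2M-6(\alpha-\beta),\qquad M_t=\tfrac12M_{t+1}\quad(t\le s-2),\qquad D_t=\tfrac14M_t\quad(t\le s-1).$$
Then $F_t=G_t=0$ for $t<s$, by their definitions and (10).

The vector $v$ is positive at every type below level $s$ provided that
$$M/5<\alpha-\beta<M/3.\tag{13}$$
Indeed, (13) forces $M>0$. For $s\ge2$ it also gives $0<M_{s-1}<\frac45M$, and positivity follows from (9).

For $t>s$, the vector $H_tv$ equals $1$ on levels at most $s$. With $\Delta_s:=\lambda^s-\lambda^{s-1}$, (2) therefore gives
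$$Kv=\lambda^s1-\Delta_sH_sv\qquad\text{on levels at most }s.\tag{14}$$
Here $H_sv=\frac23F_s\phi_s+\frac13G_s\chi_s$, with $F_s=M-4(\alpha-\beta)$ and $G_s=M+2(\alpha+\beta)$. We need four cases.

| | $(M,\alpha,\beta)$ | $(F_s,G_s)$ | $H_sv$ below level $s$ | at $s+$ | at $s-$ |
|---|---|---|---|---|---|
| (a) | $(8,-1,-3)/4$ | $(0,0)$ | $0$ | $0$ | $0$ |
| (b) | $(26,0,-7)/19$ | $(-2,12)/19$ | $8/57$ | $40/57$ | $8/57$ |
| (c) | $(1,0,0)$ | $(1,1)$ | $1$ | $-2$ | $10/3$ |
| (d) | $(14,3,0)/17$ | $(2,20)/17$ | $8/17$ | $8/17$ | $56/51$ |

Rows (a), (b), and (d) satisfy (13). By (14), the vectors $\tilde v$ in rows (a), (b), and (c) are the weightings of $Y_s$, $Y_s\setminus X_{s+}$, and $Y_{s-1}$, respectively. Row (a) proves the assertions about $Y_s$.

In row (d) with $s=L$, the vector $\tilde v$ is a probability distribution with support $X\setminus X_{L-}$. The vector $d\tilde v$ is constant on that support and strictly smaller off it. Hence $\tilde v$ is the peel, and
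$$c_*=\lambda^L-\tfrac8{17}\Delta_L>\lambda^{L-1}.\qquad∎$$

### B.3 The minimum rule

Lemma 3 determines the run of the block rule. For the minimum rule, we must also control partially deleted clouds.

**Lemma 5.** *Let $A$ be a nonempty union of clouds, let $X_i$ be another cloud, and put $B=A\cup X_i$. For $x\in X_i$, set $y_0:=f_A(x)/d_i$ and $y_1:=p^B_x$. Suppose that both are negative and that*
$$y_0<\min_{a\in A}p^A_a,\qquad y_1<\min_{a\in A}p^B_a.$$
*Then the minimum rule started at $B$ deletes all of $X_i$ before deleting anything else.*

*Proof.* By symmetry, $y_0$ and $y_1$ do not depend on $x$. Let $S\subseteq X_i$ be nonempty. By the intermediate value theorem, there is $\theta\in(0,1]$ such that
$$y:=(1-\theta)y_0+\theta y_1\quad\text{satisfies}\quad|S|\,y=\theta N_iy_1.$$
Put $\bar p=(1-\theta)p^A+\theta p^B$ and $\bar c=(1-\theta)c_A+\theta c_B$. Let $p$ equal $\bar p$ on $A$, $y$ on $S$, and zero elsewhere.

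The vectors $p$ and $\bar p$ have the same total on $X_i$. So $p$ has sum one and $dp=\bar c$ on $A$. For $x\in S$,
$$(dp)_x=(d\bar p)_x+d_i(\theta y_1-y)=\bar c+(1-\theta)f_A(x)-(1-\theta)d_iy_0=\bar c.$$
Thus $p=p^{A\cup S}$. By the hypotheses, $y$ is negative and is smaller than every entry of $p$ on $A$. The next deletion is therefore from $S$. ∎

We apply this twice at each level, reading values from the table.

- For $B=Y_s$ and $i=s+$, we have $y_1=-1/(4N)<-3/(16N)=\min_Ap^B$. Row (b) gives $f_A=-\frac{32}{57}\Delta_s$ on $X_i$.
- For $B=Y_s\setminus X_{s+}$ and $i=s-$, we have $y_1<0<\min_Ap^B$. Row (c) gives $f_A=-\frac73\Delta_s$ on $X_i$.

In both cases, $d_i\le2\lambda^s$ and $\Delta_s\ge\varepsilon\lambda^s/2$ imply
$$y_0\le-\varepsilon/8<-1/N\le\min_Ap^A.$$
The minimum rule therefore passes from $Y_s$ to $Y_{s-1}$, however ties are resolved.

### B.4 Proofs of Theorem 3 and Corollary 1

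Given a large $n$, take $L=\lfloor(n-N)/(5N)\rfloor$ and $N_0=n-5NL$. The function $\lambda^{\max\{\ell(x),\ell(y)\}}$ on distinct points is an ultrametric, so (4) gives assertion 1 for small $\varepsilon$. Lemma 3 gives assertion 2.

By Lemma 3 and §B.3, both rules stop at $Y_0$, whose value is $1$. Their loss exceeds $\lambda^{L-1}$. For large $n$, this is at least $\gamma^n$ with $\gamma=\lambda^{1/(6N)}$. This proves Theorem 3, and with Theorem 1 it proves the Euclidean part of Corollary 1.

Geodesic distance on a sphere is proportional to the probability of separation by a random hyperplane through the center. It therefore embeds in $L^1$, and Theorem 1 applies.

For the spherical lower bound, map $\tau X$ into the unit sphere $S^{n-1}$ by an exponential map. The resulting distances, divided by $\tau$, converge to $d$ as $\tau\downarrow0$. Strict negative type is an open condition, and weightings are continuous and invariant under rescaling. The signs in Lemma 3 and the comparisons between $S$ and $A$ in Lemma 5 form a finite collection of strict inequalities. For small $\tau$, both rules therefore still stop at $Y_0$, with loss greater than $\lambda^{L-1}$. ∎

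## C Proof of Theorem 4

Fix an admissible $\varepsilon$ and take $N_0=N$. Constants may now depend on $\varepsilon$, but not on $L$. We show that the outermost signs survive a small distortion, embed $X$ with that distortion in a fixed dimension, and then repair the other signs.

### C.1 Stability of the outermost level

**Lemma 6.** *There is $\delta\in(0,\frac12)$, independent of $L$, with the following property. If $d'$ is a metric of strict negative type on $X$ with $|d'_{xy}-d_{xy}|\le\delta d_{xy}$ for all $x,y$, then the $d'$-weighting of $Y_s$ is negative on level $s$ for every $1\le s\le L$.*

*Proof.* Fix $o\in X_0$. For $x,y\in Y_s\setminus\{o\}$, define
$$\Gamma_{xy}:=\frac{d_{xo}+d_{yo}-d_{xy}}{\lambda^{(\ell(x)+\ell(y))/2}},\qquad b_x:=\lambda^{-\ell(x)/2}d_{xo},\qquad\xi_x:=\lambda^{\ell(x)/2}p^{Y_s}_x.$$
The equations $(dp^{Y_s})_x=(dp^{Y_s})_o$ become $\Gamma\xi=b$. Define $\Gamma',b',\xi'$ in the same way from $d'$.

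Given $z$, let $u_x=\lambda^{-\ell(x)/2}z_x$ for $x\in Y_s\setminus\{o\}$, and choose $u_o$ so that $u$ has sum zero. Then $z^T\Gamma z=-u^Tdu$, so (5) gives $\|\Gamma^{-1}\|\le C$. By (4),
$$\|b\|_2\le C\lambda^{s/2},\qquad\|b'-b\|_2\le\delta\|b\|_2.$$

Put $j=|\ell(x)-\ell(y)|$. By the triangle inequality, the numerator of $\Gamma_{xy}$ lies between $0$ and $2\min\{d_{xo},d_{yo}\}$, and likewise for $d'$. So both $|\Gamma_{xy}|$ and $|\Gamma'_{xy}|$ are at most $C\lambda^{-j/2}$. Their difference is also at most $C\delta\lambda^{j/2}$. A weighted geometric mean of these bounds gives
$$|\Gamma'_{xy}-\Gamma_{xy}|\le C\delta^{1/4}\lambda^{-j/4}.$$
Each level has at most $5N$ points, so summing rows of this symmetric matrix gives $\|\Gamma'-\Gamma\|\le C\delta^{1/4}$.

For small $\delta$, it follows that $\|\Gamma'^{-1}\|\le C$ and
$$\|\xi'-\xi\|_2=\bigl\|\Gamma'^{-1}\bigl(b'-b-(\Gamma'-\Gamma)\xi\bigr)\bigr\|_2\le C\delta^{1/4}\lambda^{s/2}.$$
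Each weight at level $s$ therefore changes by at most $C\delta^{1/4}$. By Lemma 3, these weights were at most $-3/(16N)$, so they stay negative for small $\delta$. ∎

### C.2 Reusing dimensions

**Lemma 7.** *For every $\delta\in(0,1)$ there is $m\ge3$, independent of $L$, such that $X$ can be placed in $\mathbb R^m$ with Euclidean distances $d'$ satisfying $|d'_{xy}-d_{xy}|\le\delta d_{xy}$.*

*Proof.* Choose an integer $w\ge1$ and put $m=5N(w+1)$. We place the levels in increasing order, preserving all distances between points whose levels differ by at most $w$.

Suppose that the levels below $t$ have been placed. The points at levels from $\max\{0,t-w\}$ to $t$ form a Euclidean space with at most $m$ points, so they embed in $\mathbb R^m$. An isometry between subsets of $\mathbb R^m$ extends to the whole space. We can therefore match this embedding with the points of those levels that have already been placed. This places level $t$.

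Now suppose that $\ell(y)=t$ and $\ell(x)<t-w$. Choose $z$ at level $t-w$, so that $d'_{zy}=d_{zy}$. Join $x$ to $z$ through one point of each intervening level. By (4), both $d_{xz}$ and $d'_{xz}$ are at most $\sum_{u\le t-w}2\lambda^u\le C\lambda^{t-w}$. Hence
$$|d'_{xy}-d_{xy}|\le d'_{xz}+d_{xz}\le C\lambda^{-w}d_{xy},$$
where $C$ is independent of $w$. Take $w$ large. ∎

### C.3 Shielding points from deletion

We next determine what happens to a weighting when points are replaced by very small clusters.

**Lemma 8.** *Let $Y\subset\mathbb R^m$ be finite. For each $y\in Y$, let $V_y\subset\mathbb R^m$ be a finite set containing $0$, and put*
$$Y(\tau):=\{y+\tau v:y\in Y,\ v\in V_y\}.$$
*As $\tau\downarrow0$, the weight of $y+\tau v$ in $Y(\tau)$ has a limit $\beta_{y,v}$, and $\sum_v\beta_{y,v}=p^Y_y$. If $V_y$ is orthogonal to*
$$g_y:=\sum_{z\in Y\setminus\{y\}}p^Y_z\frac{y-z}{\|y-z\|},$$
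*then $\beta_{y,v}=p^Y_y\,p^{V_y}_v$.*

*Proof.* For unknown weights $\beta$, put $U(x)=\sum_{y,v}\beta_{y,v}\|x-y-\tau v\|$. The weighting of $Y(\tau)$ and its value $c$ solve the square linear system
$$\sum_{y,v}\beta_{y,v}=1,\qquad U(y)=c,\qquad\frac{U(y+\tau v)-U(y)}\tau=0\quad(v\in V_y\setminus\{0\}).$$
Its coefficients converge as $\tau\downarrow0$. With $\alpha_y:=\sum_v\beta_{y,v}$, the limiting system is
$$\sum_y\alpha_y=1,\qquad\sum_z\alpha_z\|y-z\|=c,$$
$$\sum_{v'\in V_y}\beta_{y,v'}\bigl(\|v-v'\|-\|v'\|\bigr)+\Bigl\langle v,\sum_{z\ne y}\alpha_z\frac{y-z}{\|y-z\|}\Bigr\rangle=0.\tag{15}$$

In the homogeneous version of this system, strict negative type of $Y$ gives $\alpha=0$ and $c=0$. Each $\beta_{y,\cdot}$ then has sum zero, and by (15) its product with the distance matrix of $V_y$ is constant. Strict negative type of $V_y$ forces it to vanish.

The limiting system is therefore nonsingular, so the solutions converge. Its first two equations give $\alpha=p^Y$. If $V_y\perp g_y$, then (15) says that the product of $\beta_{y,\cdot}$ with the distance matrix of $V_y$ is constant. This gives the last assertion. ∎

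Let $V$ consist of $0$ and the vertices of an equilateral triangle of circumradius one centered at $0$. If the vertices have weight $\omega$ and the center has weight $\omega_0$, then
$$3\omega=\omega_0+2\sqrt3\,\omega,\qquad3\omega+\omega_0=1.$$
Thus $\omega>0>\omega_0$. For $m\ge3$, we can place this triangle in a plane orthogonal to $g_y$. By Lemma 8, if $p^Y_y<0$, then for small $\tau$ the point $y$ receives positive weight and the three new points receive negative weight. We call this *shielding* $y$.

**Lemma 9 (simulation).** *Let $m\ge3$, and let $A_0\subsetneq\dots\subsetneq A_L$ be finite subsets of $\mathbb R^m$ with $|A_0|\ge2$. Suppose that $p^{A_0}$ is positive on $A_0$, and that $p^{A_s}$ is negative on $B_s:=A_s\setminus A_{s-1}$ for $1\le s\le L$. After an arbitrarily small perturbation of these points, there is $Z\supseteq A_L$ in $\mathbb R^m$, with $|Z|\le4^L|A_L|$, on which the block rule stops at $A_0$.*

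*Proof.* We construct $A_0=Z_0\subset\dots\subset Z_s$ inductively, with $Z_s\supseteq A_s$ and $Z_s$ disjoint from the later $B_t$. We maintain two conditions:

1. The weighting of $Z_0$ is positive. For $1\le t\le s$, the weighting of $Z_t$ is positive on $Z_{t-1}$ and negative on $Z_t\setminus Z_{t-1}$.
2. For $s<t\le L$, the weighting of $Z_s\cup B_{s+1}\cup\dots\cup B_t$ is negative on $B_t$.

Both hold for $s=0$, and both survive sufficiently small perturbations.

For the inductive step, put $Y=Z_s\cup B_{s+1}$. Each weight is a real analytic function on the connected space of configurations of $|Y|$ distinct labeled points in $\mathbb R^m$. None is identically zero, since the vertices of a regular polygon have equal weights. After an arbitrarily small perturbation, we may therefore assume that $p^Y$ has no zero entry on $Y$.

Shield every point of $Z_s$ at which $p^Y$ is negative, and take $V_y=\{0\}$ at all other points. Put $Z_{s+1}=Y(\tau)$. For small $\tau$, Lemma 8 shows that its weighting is positive on $Z_s$ and negative on both $B_{s+1}$ and the new triangles. This gives condition 1.

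For each $t>s+1$, apply Lemma 8 to $Y\cup B_{s+2}\cup\dots\cup B_t$ with the same triangles. The points of $B_t$ are singleton clusters, so their weights converge to their previous negative values. This part of the lemma requires no orthogonality. Hence condition 2 also holds for small $\tau$.

Finally, $|Z_{s+1}|\le4|Z_s|+|B_{s+1}|$, so $|Z_L|\le4^L|A_L|$. By condition 1, the block rule on $Z:=Z_L$ visits $Z_L,Z_{L-1},\dots,Z_0$ and stops. ∎

### C.4 Completion of the proof

Take $\delta$ from Lemma 6 and then $m$ from Lemma 7. Neither depends on $L$. The images of $Y_0,\dots,Y_L$ in $\mathbb R^m$ satisfy the hypotheses of Lemma 9: the image of $Y_0$ is equilateral, and Lemma 6 supplies the negative weights.

For sufficiently small perturbations, (4) shows that the resulting set $Z$ has diameter at least $\lambda^L/5$, while the output has diameter, and hence value, at most $4$. By (1), the loss is at least $\lambda^L/40$. Also,
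$$|Z|\le4^L(5L+1)N\le5^L$$
for large $L$. Taking $L=\lfloor\log_5n\rfloor$ proves Theorem 4 for any $0<a<\log_5\lambda$. ∎
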